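# Network Formation with Heterogeneous Players: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Meirom, Mannor and Orda on a network formation game between major players, of importance $A$ and link price $c_A$, and minor players, of importance $1$ and link price $c_B$. The theorem asserts fast convergence to a nearly optimal network in every playing order, and gives two conditions for reaching the optimal stable network. It is false as printed, so we prove a corrected version. Throughout, $1<c_A\le c_B<A$, and ties are treated as in Section 4.1. If $c_B>2\lfloor c_A\rfloor$, a short argument shows convergence to one of two explicit networks within three rounds of the last arrival, with the original cost bound. The same holds at all prices if the first major player arrives sufficiently early or sufficiently late. If $c_B<2\lfloor c_A\rfloor$ and $c_A$ is not an integer, play can cycle forever although every player keeps taking turns. The two optimality conditions fail even when play converges, and we replace them.

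## 1. Introduction

The Autonomous Systems of the Internet differ widely in importance, and they keep revising their connections. Meirom, Mannor and Orda [5] captured both features in a game with two types of players, who join one at a time and then take turns changing their links. The costs extend those of Fabrikant et al. [2], and links need mutual consent, as in Corbo and Parkes [1]. The model reappears, together with a variant with reliability requirements, in [6].

Convergence cannot be taken for granted in such games. Lenzner [4] proved it for edge swaps on trees, whereas Kawald and Lenzner [3] found best-response cycles in several network creation games, including the bilateral one. Those cycles start from specially chosen networks. In [5] the network grows from nothing, and the main result, Theorem 15, makes three claims about every playing order:

- (a) play converges, and the social cost obeys an explicit, asymptotically optimal bound;
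- (b) the limit is the optimal stable network if the major players are numerous enough;
- (c) convergence takes linear time, or has an exponential tail when the order is random.

The proof in [5] follows a two-dimensional state through four regions of a phase diagram, with further cases for low prices and for additional links. We know of no other proof, and of no correction.

The aim of this study is a simpler proof. It cannot be a proof of the printed statement, because each of (a), (b) and (c) has a counterexample. Under the assumptions $1<c_A\le c_B<A$ used in [5], and the conventions of Section 4.1, our contributions are as follows:

- For $c_B>2\lfloor c_A\rfloor$ we prove (a) and (c) in full, together with a corrected (b) (Theorem 9). One invariant replaces the phase diagram, and each of three rounds completes one monotone process.
- At all other prices, including $c_A=c_B$, the same conclusions hold unless the number of minor players preceding the first major player lies in a window that does not depend on the size of the network (Proposition 10).
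- We refute (b), and show that the price threshold is sharp for non-integer $c_A$ (Example 11 and Proposition 12).

Several ideas come from [5]: the two limit networks, the description of intermediate networks by a clique and a star, the criterion for linking to the star, and the observation that a disconnected player can impose any single link. The count of three rounds is also asserted there. No result of [5] is used in our proofs.

Section 2 recalls the model, and Section 3 computes the costs of the limit networks. Section 4 proves the theorem. Section 5 treats the remaining prices and the counterexamples, and Section 6 concludes.

## 2. Model

There are $m\ge1$ *major* players of weight $A$ and $n\ge1$ *minor* players of weight $1$. Set $N=m+n$ and $c=(c_A+c_B)/2$. We assume
$$1<c_A\le c_B<A.$$
The last inequality is not displayed in Theorem 15 of [5], but its proof invokes it.

**Definition 1.** Let $w(j)$ be the weight of $j$, and let $d$ be the hop distance. The cost of player $i$ is
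$$C(i)=c_i\deg(i)+\sum_j w(j)\,d(i,j),$$
where $c_i$ is $c_A$ or $c_B$ according to the type of $i$. Costs are infinite in a disconnected network. The social cost is $\mathcal S=\sum_i C(i)$, and $\mathcal S_{optimal}$ is its minimum.

The *worth* of a link to one of its ends is the amount by which it reduces that player's weighted sum of distances. A link to a major player is always worth at least $A$, which exceeds both prices.

## 3. Static analysis

Two networks will occur as limits.

**Definition 2.** In a *hub network* the majors form a clique, one player is linked to everybody, and there are no other links. We speak of a *major hub* or a *minor hub* according to the type of that player.

The major hub is the network called the optimal stable solution in [5]. The cost bound claimed there is
$$\mathcal B=m(m-1)(c+A)+2c_Bn+(A+1)(3mn-m+n)+2(n-1)^2 .$$

**Proposition 3.** *The major hub and, for $n\ge2$, the minor hub have social cost at most $\mathcal B$. For fixed $A,c_A,c_B$, the ratio $\mathcal B/\mathcal S_{optimal}$ tends to $1$ as $n/m\to\infty$.*

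*Proof.* The clique contributes $Q=m(m-1)(c_A+A)$. Adding the other links and distances gives
$$
\begin{aligned}
\mathcal S_{major}&=Q+2cn+(A+1)n(2m-1)+2n(n-1),\\
\mathcal S_{minor}&=Q+2cm+2c_B(n-1)+(A+1)m(2n-1)+2(n-1)^2 .
\end{aligned}
$$
Since $c_A\le c\le c_B<A$,
$$
\begin{aligned}
\mathcal B-\mathcal S_{major}&\ge (A+1)(mn-m+2n)-2(n-1)>0,\\
\mathcal B-\mathcal S_{minor}&\ge (A+1)(mn+n)-2cm>0\qquad(n\ge2).
\end{aligned}
$$
As in the pairwise count of [2], two minors contribute at least $4$ to the social cost, whether or not they are linked. Hence $2n(n-1)\le\mathcal S_{optimal}\le\mathcal B=2n^2+O(mn+m^2)$. ∎

## 4. Dynamics

### 4.1. Setup & Definitions

A player joins the game at its first turn, and costs count only the players present. The following are Dynamic Rules #1 and #2a of [5].

**Definition 4.** In its turn, the active player carries out a *plan*, which is a finite sequence of acts. An act removes one of its links or offers a new one. An offer is accepted exactly when it strictly lowers the recipient's current cost. The active player's own cost may rise along the way. The turn ends when no further plan would lower that cost.

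Choosing the best attainable outcome is one way to play such a turn. We use two conventions on ties. First, a player already present changes its links only if the turn strictly lowers its cost. Second, a major who is indifferent between the center of a star and its only leaf takes the center, as in the proof in [5]. All other ties are broken arbitrarily.

A *round* is a stretch of turns in which each of the $N$ players plays at least once. The system has *converged* when no player would change the network. We write $p$ for the number of minors who join before the first major.

We begin with the opening of the game. Consider a player with link price $\gamma>1$ who holds $t\ge1$ links into a star of $s$ minors. For these links and its distances to the star it pays at least
$$t\gamma+t+2(s-t)\ \ge\ \gamma+2s-1, \tag{1}$$
and it pays exactly $\gamma+2s-1$ only for a single link to a center. Every player can impose that link, by first removing its other links if necessary. Therefore the first $p$ minors form a star at all times, and the first major links to its center. We call this center $x$. If $p=0$, there is no $x$.

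**Definition 5.** A *leaf* is a minor other than $x$ that has exactly one link. The *star* consists of $x$ and the leaves linked to it, and $s$ is its size ($s=0$ if there is no $x$). A network containing a major is *tame* if:

1. the majors form a clique, and $x$, if it exists, is linked to at least one of them;
2. every other minor is a leaf, linked to $x$ or to a major;
3. $x$ is linked to all the majors whenever $s>c_A$.

The *core* consists of the majors, together with $x$ if it is linked to all of them. Thus the core is a clique.

The network is tame when the first major has joined. The next three lemmas describe a turn that starts in a tame network.

**Lemma 6.** *An active major ends its turn linked to all the other majors, to its own leaves, possibly to $x$, and to nobody else. It is linked to $x$ if $s>c_A$ or if no other major is. It is not linked to $x$ if $s<c_A$ and another major is.*

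*Proof.* Every offer by a major is accepted while the network is connected, and so is a newcomer's first offer. The major can therefore attain any connected outcome, by adding links first and removing links afterwards.

It wants all links to majors, and it needs its own leaves for connectivity. A link to another major's leaf is then worth $1<c_A$. By (1), the best way of linking into the star is the single link to $x$. This link is worth $s$ if another major is linked to $x$, and is needed for connectivity otherwise. ∎

**Lemma 7.** *Let the active player $r$ be a minor, and assume $s\le c_A$ if $r=x$. While $r$ is linked to a core player, no other core player accepts a link from $r$.*

*Proof.* Let $j$ be the recipient. If $r=x$ has cut off a leaf, the cost of $j$ stays infinite and $j$ refuses.

Otherwise, $j$ is within distance $2$ of $r$ and of everybody else, with one exception: if $j$ is a major not linked to $x$, the leaves of $x$ may be at distance $3$. In that case $s\le c_A$, by tameness or by assumption. The new link brings $r$ to distance $1$ and nobody else below distance $2$. Its worth to $j$ is thus at most $1$, or at most $s$ in the exceptional case. Neither exceeds $c_A$. ∎

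For an active minor $r$, let $H$ be the network without $r$, and also without the leaves of $x$ if $r=x$. A *branch* is a component of $H$ with the core removed, so it is a single leaf or the star. The *load* of a core player $v$ of $H$ is the total weight of $v$ and of the branches linked to $v$.

If $v$ is the only neighbor of $r$ in $H$, then exactly these players are one step closer to $r$ than they would be through a core player not linked to them. Hence the cost of $r$ is a constant minus the load of $v$.

**Lemma 8.** *Assume that $c_B>2$, and that $c_B>2s$ if $x$ lies outside the core. An active minor other than $x$ ends its turn as a leaf of a core player of maximal load. An active $x$ ends its turn linked only to its leaves and to majors, and it does not move if it is already linked to all the majors.*

The assumption holds in every tame network when $c_B>2\lfloor c_A\rfloor$, since $s\le\lfloor c_A\rfloor$ if $x$ lies outside the core.

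*Proof.* Let $R$ be the set of neighbors of $r$ in $H$ at the end of the turn. Any single link into $H$ is attainable: $r$ removes all its links into $H$ and offers that one.

Suppose that $R$ contains a core player. Then $r$ is within distance $2$ of the whole core, so a link into a branch shortens distances only inside that branch.

- If the branch is a single leaf, the link is worth at most $2$.
- If the branch is the star, then $x$ is within distance $3$ and its leaves are within distance $4$. A link to $x$ is worth at most $2s$. A link to one of its leaves is worth at most $3+(s-1)\le2s$.

In every case, removing the link lowers the cost of $r$.

Suppose that $R$ contains no core player. Adding a link to a major would lower the cost of $r$, and removing all of $R$ would then lower it further. The outcome is a single link, which is attainable. This contradicts the end of the turn.

Hence $R$ lies in the core. If $r\ne x$, Lemma 7 gives $|R|=1$, and the best single link goes to a player of maximal load. If $r=x$, the best subset of the core of $H$ is the set of all majors. ∎

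### 4.2. Results

The main idea is that a minor compares the size of the star with the weight $A$ of a single major. A large star is linked to everybody and keeps its leaves. A small star gains no leaves, and it dissolves in one round. In the second round its center loses its spare links, and in the third the minors gather at one major.

**Theorem 9.** *Let $1<c_A\le c_B<A$ and $c_B>2\lfloor c_A\rfloor$. Under the rules of Section 4.1, in any playing order:*

*a) The system converges to a hub network within three rounds of the last arrival. Its social cost is at most $\mathcal B$, and $\mathcal S/\mathcal S_{optimal}\to1$ as $n/m\to\infty$ with $A,c_A,c_B$ fixed.*

*b) The limit is the major hub if $p<A$ (initial condition) or $n<A+1$ (final condition). It is the minor hub if $p\ge A+1$.*

*c) If every player plays at least once in every $T$ consecutive turns, convergence takes at most $4T$ turns, which is $O(N)$ for $T=O(N)$. If the active players are drawn independently and uniformly, the probability of not having converged by turn $t$ is at most $4Ne^{-\lfloor t/4\rfloor/N}$.*

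*Proof.* We claim that, from the arrival of the first major,

$$\text{the network is tame, and it is a minor hub whenever } s>A. \tag{2}$$

This holds initially. Turns of majors and of $x$ preserve it, by Lemmas 6 and 8.

Let another minor $r$ be active, and let $s'$ be the size of the star without $r$. By Lemma 8, $r$ can choose $x$ only if $x$ is in the core. The load of $x$ is then $s'$, while the load of a major is $A$ plus its number of leaves other than $r$.

- If $s'>A$, the majors have no leaves by (2), so $r$ chooses $x$. The result is a minor hub.
- If $s'\le A$ and $r$ chooses $x$, then $s'=A$ and the majors have no other leaves. The result is again a minor hub.
- If $s'\le A$ and $r$ chooses a major, the result is tame and has $s\le A$.

This proves (2).

a) Suppose that everybody has joined. If $s\ge A+1$, the network is a minor hub and each leaf has $s'\ge A$, so nobody moves. Assume therefore that $s<A+1$.

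*First round.* A leaf of $x$ has $s'<A$, so it moves to a major. A leaf of a major has $s'=s\le A$ by (2), so it gains nothing by moving to $x$. After this round, $s\le1$ for good.

*Second round.* Suppose that $x$ exists. By Lemma 7, it can add a major only while it is linked to none. By Lemma 6, no major adds a link to $x$, and each major drops its link to $x$ unless that link is the last one. After this round, every minor has exactly one link, which leads to a major. This remains so, and the majors no longer move.

*Third round.* Each minor now chooses a major with the largest number of other minor neighbors. Let $k$ be the choice of the first minor to play. Then $k$ has strictly more minor neighbors than any other major. From then on, a minor linked to $k$ stays, and any other minor moves to $k$. The round ends at a major hub, where nobody moves.

The cost statements follow from Proposition 3.

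b) We have shown that the limit is the minor hub exactly when $s\ge A+1$ after the last arrival. This is impossible if $n<A+1$. The star starts with size $p$ and gains a leaf only when $s'\ge A$, so it is also impossible if $p<A$. If $p\ge A+1$, no leaf ever leaves the star.

c) Everybody joins during the first round, so four rounds suffice. In the random case, split the first $t$ turns into four blocks of length at least $\lfloor t/4\rfloor$. A block misses some player with probability at most $N(1-1/N)^{\lfloor t/4\rfloor}$. ∎

## 5. Other prices and counterexamples

### 5.1. Early and late arrivals

The threshold on $c_B$ was used only through Lemma 8. It can be replaced by a condition on the arrival of the first major. Set
$$\delta=\min\{1,c_B-1\},\qquad p^*=2+\frac{A-1}{\delta}\ \ge\ A+1.$$
Note that $p^*=A+1$ when $c_B\ge2$.

**Proposition 10.** *For all $1<c_A\le c_B<A$, every run with $p<c_A$ or $p\ge p^*$ converges within three rounds of the last arrival. The limit is the major hub in the first case and the minor hub in the second.*

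*Proof.* Let $p<c_A$. We show by induction that the network is tame, that $s\le p$, and that only one major, $k$, has minor neighbors. Turns of majors preserve this by Lemma 6.

An active minor holds at most one link to a major, by Lemma 7. Redirecting that link to $k$, or adding a link to $k$ if there is none, does not raise its cost. Any link to a minor in $H$ is then worth at most $\max\{1,s\}<c_B$. So its best choice in $H$ is $k$ alone. This choice is unique unless $H$ contains no minor. In that case the player stays at $k$, or it is the first minor and its choice defines $k$. The conclusion of Lemma 8 thus holds at every turn, and the proof of Theorem 9 applies.

Let $p\ge p^*$. We show that the network is always a minor hub. Majors preserve this by Lemma 6, and $x$ already has its best set of links. Any other active minor holds at most one core link, by Lemma 7. If that link goes to $x$, every further link is worth $1<c_B$.

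Now compare a choice that omits $x$ with the single link to $x$, counting link prices and distances. It saves at most $c_B-1$ on $x$ and at most $A-c_B$ on the majors. Each other leaf costs at least $\min\{3,1+c_B\}=2+\delta$ instead of $2$. There are at least $p-2$ other leaves, and $(p-2)\delta\ge A-1$, so an existing leaf stays. A newcomer faces at least $p-1$ leaves, so it strictly prefers $x$. ∎

The cost bound and the bound of four rounds therefore hold for these runs too. In a uniformly random order, the probability that $p<p^*$ is at most $\lceil p^*\rceil m/N$, which vanishes as $n/m\to\infty$.

### 5.2. The original optimality conditions

Part (b) of Theorem 15 in [5] claims convergence to the major hub if $Am>n$. It claims the same if $Ak_A>p+1$, where $k_A$ majors join consecutively after the first $p$ minors. For $m=1$ and $k_A=1$ respectively, these conditions imply those of Theorem 9(b). In general they are not sufficient.

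**Example 11.** Let all the minors join first, with $n\ge p^*$, followed by all the majors. For large $m$ both conditions hold, yet the limit is the minor hub by Proposition 10.

For instance, take $A=3$, $c_A=c_B=5/2$, $n=5$ and $m=3$. A leaf that moved to a major would save $3$ on that major and lose $1$ on each of the four other minors. Play stops at social cost $208$, whereas the major hub costs $198$.

### 5.3. Cycles

**Proposition 12.** *Let $1<c_A\le c_B<A$, where $c_A$ is not an integer and $c_B<2\lfloor c_A\rfloor$. There is a run that never converges, in which every turn is a best response and every player plays at least once in every $O(N)$ turns.*

*Proof.* **Case $c_A<2$.** Here $c_B<2$. Three minors join, followed by one major $k$. They form a hub at $x$, with leaves $a$ and $b$.

Let $a$ play. By Lemma 7 it cannot be linked to both $k$ and $x$. Its remaining options are:

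| Neighbors of $a$ | $x$ | $b$ | $x,b$ | $k$ | $k,b$ |
|---|---|---|---|---|---|
| Cost | $c_B+2A+3$ | $c_B+3A+3$ | $2c_B+2A+2$ | $c_B+A+5$ | $2c_B+A+3$ |

The last option is strictly the best. It is attainable: $a$ leaves $x$, links to $k$, and then offers $b$ a link worth $2>c_B$.

Now let $k$ play. It faces a star centered at $b$, so by (1) it links to $b$ alone. The network is a minor hub again, with a new center. Repeating the order $a,k,x,k,b,k$ moves the hub from $x$ to $b$ to $a$ and back to $x$ forever.

**Case $c_A>2$.** Put $q=\lfloor c_A\rfloor$, so that $2\le q<c_A\le c_B<2q$. Let $G$ be the tame network with two majors $k,k'$, both linked to $x$, in which $x$ has $q$ leaves, $k$ has a set $L$ of $2q$ leaves, and $k'$ has none. For any leaf $y$ of $x$, the following four turns lead from $G$ back to $G$.

1. Player $y$ moves to $k$, by Lemma 8.
2. Player $k$ drops $x$, by Lemma 6, since now $s=q<c_A$.
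3. Player $y$ adds a link to $x$ and keeps $k$, as shown below.
4. Player $k$ drops $y$ and links to $x$. Indeed, the network without $k$ is the same as in $G$, so Lemma 6 gives $k$ its links in $G$.

*The choice in turn 3 is optimal.* By Lemma 7, $y$ holds at most one link to a major. Among such choices, a best one contains a major and avoids $L$, since a link to $L$ is then worth at most $2$. Let $Y$ be the set of the other $q-1$ leaves of $x$.

Given a link to $k'$, a link into the star is worth at most $q<c_B$, and $k'$ alone is worse than $k$ alone. Given a link to $k$, adding $x$ saves $2q-c_B>0$, and further links are then worth $1$. Adding $t\ge1$ members of $Y$ instead saves $q+2t-tc_B\le 2q-c_B$. Hence $\{k,x\}$ is optimal, and uniquely so if $q\ge3$.

*The choice in turn 3 is attainable.* Player $y$ proceeds as follows.

- It links to each member of $Y$, whose distance to $k$ falls from $3$ to $2$. It then drops $k$.
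- It links to each member of $L$, which gains at least $2$ on $y$ and on each member of $Y$. The total is at least $2q>c_B$.
- It links to $x$, which gains $1$ on each member of $L$, in total $2q>c_B$. It then drops $L$.
- It links to $k$, which gains $2$ on $y$ and $1$ on each member of $Y$, in total $q+1>c_A$. It then drops $Y$.

*The cycle is reached, and everybody plays.* Let $q+1$ minors join, followed by the two majors. Let one leaf play. It moves to a major, which we name $k$. Then let $L$ join. By Lemmas 6 and 8, this produces the network that follows turn 1.

From there, let the leaves of $x$ take the role of $y$ in rotation. At $G$, give turns to $x$, $k'$ and the members of $L$, none of whom moves, by the same two lemmas. ∎

The second construction uses temporary links, which Rule #2a permits. The first needs no temporary links and involves no ties along the cycle.

## 6. Conclusions

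For $1<c_A\le c_B<A$ and $c_B>2\lfloor c_A\rfloor$, the convergence, cost and rate claims of [5] follow from one invariant and three rounds of play. The limit is decided by comparing the star with the weight of a single major player, so adding more majors does not force the optimal stable network. For non-integer $c_A$ below the threshold, which includes all non-integer equal prices, convergence in every order is false. It still holds when $p<c_A$ or $p\ge p^*$.

Two questions are not settled here. The first is whether cycles exist below the threshold when $c_A$ is an integer, or at $c_B=2\lfloor c_A\rfloor$. The second concerns runs with $c_B\le2\lfloor c_A\rfloor$ and $c_A\le p<p^*$. For these we do not know whether a uniformly random order converges almost surely, or whether every limit obeys the bound $\mathcal B$.
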